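# Optimal Regret in Polynomial Time for Combinatorial Semi-Bandits with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with $d$ items and decisions of size at most $m$. For bounded, mutually independent rewards, the algorithm AESCB of Cuvelier, Combes and Gourdin has regret $O(d(\ln m)^2\ln T/\Delta_{\min})$. It runs in polynomial time when a budgeted linear problem can be approximated. We determine how much independence such a result needs. For $q$-wise independent rewards with $q\ge2$, the optimal regret as $T\to\infty$ is
$$\Theta\Big(\frac{d\ln T}{q\ln(1+\Delta_{\min}/q)}\Big).$$
We attain it on every decision set in polynomial time, given only a linear maximization oracle, with an additive term $O(dm\ln(d\ln T)(1+1/\Delta_{\min}))$. In particular, pairwise independence is as good as mutual independence when $\Delta_{\min}\le1$. The bound for $q=2$ holds for uncorrelated rewards with bounded variance. The method also extends to pairwise independent rewards with infinite variance.

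## 1 Introduction

A learner is given a set $\mathcal X\subset\{0,1\}^d$, whose elements are subsets of $d$ items. In round $t=1,\dots,T$ it picks $x(t)\in\mathcal X$, earns $Z(t)^\top x(t)$, and sees $Z_i(t)$ for each selected item $i$. The vectors $Z(t)$ are i.i.d. with unknown mean $\theta$. The learner is judged by its regret
$$R(T)=T\max_{x\in\mathcal X}\theta^\top x-\sum_{t=1}^T\mathbb E\,\theta^\top x(t).$$

If the entries of $Z(t)$ may be arbitrarily dependent, the best possible regret has order $dm\ln T/\Delta_{\min}$ [3]. Here $m$ is the largest size of a decision and $\Delta_{\min}$ is the smallest positive gap. Cuvelier, Combes and Gourdin [1] replace the factor $m$ by $(\ln m)^2$ in polynomial time. They describe the rewards as uncorrelated, but their theorem assumes mutual independence and boundedness. The difference matters for the analysis: $m$ fair bits all vanish with probability $2^{-m}$ if they are mutually independent, but may do so with probability of order $1/m$ if they are only pairwise independent.

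**Contribution.** We improve the theorem of [1] in three ways at once. We remove the factor $(\ln m)^2$, we replace budgeted maximization by linear maximization, and we weaken mutual independence to $q$-wise independence for any $q\ge2$. A matching lower bound shows that the dependence on $q$ is optimal. For $q=2$ we also allow heavy tails.

Section 2 gives the model and Section 3 discusses earlier work. Section 4 presents the algorithm and its regret. Section 5 describes its main subroutine and its running time. Section 6 gives the lower bounds, and Section 7 concludes. Full proofs are in the appendix.

## 2 Combinatorial Semi-Bandits

### 2.1 Model

We assume $\theta\in[0,1]^d$, $d\ge2$ and $T\ge3$, and write $i\in x$ when $x_i=1$. Items that lie in no decision are ignored. Let $x^\star$ be an optimal decision, which need not be unique. Define
$$\Delta_x=\theta^\top(x^\star-x),\qquad \Delta_i=\min_{x\in\mathcal X:\,i\in x}\Delta_x,\qquad \Delta_{\min}=\min_{x:\,\Delta_x>0}\Delta_x .$$
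All gaps are at most $m$. The learner knows that the rewards follow one of three models, each with parameters $(\alpha,q)$.

* **(M1)** The entries of $Z(t)$ lie in $[0,1]$, and any $q$ or fewer of them are independent, for an integer $q\ge2$. We set $\alpha=2$.
* **(M2)** The entries are uncorrelated, with variances at most $1$. We set $\alpha=q=2$.
* **(M3)** The entries are pairwise independent and $\mathbb E|Z_i(t)-\theta_i|^\alpha\le1$, for some $\alpha\in(1,2)$. We set $q=2$.

The model of [1] satisfies (M1) for every $q$. We use the notation
$$s=\frac1{\alpha-1},\qquad M=m^{2-\alpha},\qquad \psi(y)=1+\Big(\frac My\Big)^s,\qquad \varphi_q(y)=q\ln\Big(1+\frac yq\Big).$$
In (M1) and (M2) we have $s=M=1$. The function $\varphi_q$ is concave and satisfies $\varphi_q(y)\le y$, and $\varphi_q(y)\ge y\ln2$ for $y\le q$.

We put $c=1$ if $\alpha=2$, and $c=3+8/(2-\alpha)$ otherwise. The constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\alpha$. They are therefore absolute in (M1) and (M2).

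### 2.2 Combinatorial Sets and Maximization Problems

We access $\mathcal X$ only through an oracle for
$$\max_{x\in\mathcal X}u^\top x,\qquad u\in\mathbb R^d.\tag{$P_1$}$$
The weights may have either sign. This problem is polynomial for $m$-sets, spanning trees, matroids, paths in acyclic graphs, matchings and intersections of two matroids. For the knapsack-like sets of [1], dynamic programming solves it. No algorithm for the budgeted version of $(P_1)$ is needed.

For a set of items $I$, let $\mathcal X_I=\{x\in\mathcal X:x\subset I\}$. One oracle call maximizes a linear function over $\mathcal X_I$, or over $\{x\in\mathcal X_I:i\in x\}$, when these sets are nonempty. It suffices to add a large weight to $i$ and a larger penalty to the items outside $I$.

## 3 Related Work and Contribution

For mutually independent rewards, ESCB [4] has regret $O(d(\ln m)^2\ln T/\Delta_{\min})$ [5], and AESCB [1] is its polynomial time version. Thompson sampling has the same leading term, with an additive term exponential in $m$ [6]. Its boosted version BG-CTS [7] has leading term $O(d\ln m\ln T/\Delta_{\min})$ and polynomial additive terms when the optimum is unique.

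For independent Gaussian rewards, RegretMED [8] reaches the order $d\ln T/\Delta_{\min}$ by enumerating $\mathcal X$. In its oracle-efficient version, $d$ is replaced by a squared Gaussian width, which is bounded there by $O(dm\ln d)$. In the same model, [2] solves the Graves–Lai program through budgeted maximization, which gives asymptotic guarantees.

Covariance-adaptive algorithms [9, 10] apply to uncorrelated rewards with light tails. For example, ESCB-C [9] recovers the rate of ESCB when $\Delta_{\min}$ is small enough. These algorithms search through $\mathcal X$, and the polynomial time alternative in [10] pays the factor $m$. Heavy tails were treated in [11] for classical bandits, and item by item in [12] for semi-bandits.

**Our Main Contribution.** We introduce ACUCB (Audited CUCB), whose guarantees appear in Table 1. To our knowledge, the optimal regret under $q$-wise independence was not known, even without computational constraints. We also know of no earlier polynomial time algorithm that removes the factor $m$ assuming only uncorrelated rewards.

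| Algorithm | Rewards | Order of $R(T)/\ln T$ | Computation |
|---|---|---|---|
| CUCB [3] | bounded | $dm/\Delta$ | linear oracle |
| AESCB [1] | bounded, independent | $d(\ln m)^2/\Delta$ | budgeted oracle |
| BG-CTS [7] | sub-Gaussian, independent | $d\ln m/\Delta$ | linear oracle |
| RegretMED [8] | Gaussian, independent | $d/\Delta$ | enumeration |
| ESCB-C [9] | bounded, uncorrelated | $d(\ln m)^2/\Delta$ for small $\Delta$ | enumeration |
| ACUCB | (M1) | $d/\varphi_q(\Delta)$ | linear oracle |
| ACUCB | (M2) | $d/\ln(1+\Delta)$ | linear oracle |
| ACUCB | (M3) | $d\,\psi(\Delta)$ | linear oracle |

*Table 1: Regret upper bounds, with $\Delta=\Delta_{\min}$.*

The additive term is an essential part of the result. One could run CUCB until $T$ is large enough to enumerate $\mathcal X$. This leaves a term of order $dm\ln|\mathcal X|/\Delta_{\min}$ in the bound, which can be about $m$ times ours. On the other hand, our additive term contains a factor $\ln d$ that those of [1] do not have.

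We build on several known ideas. Guessing at low confidence and verifying at high confidence is due to Karnin [13]. The analysis of our test follows the median-of-means method for general norms [14]. Spending time exponential in the number of blocks appears in [15, Section 6]. Exploration designs are built from an oracle and a logarithmic potential in [16], and for semi-bandits in [17]. Smaller borrowings are credited where they occur.

## 4 The ACUCB Algorithm

ACUCB runs CUCB with confidence intervals whose failure probability is polynomial in $1/(d\ln T)$, instead of $1/T$. This is cheap, but it may discard an optimal item. Hence items are discarded only after a separate experiment, called an audit, has confirmed the decision.

### 4.1 ACUCB

Set
$$\ell=\lceil\ln T\rceil,\qquad \Lambda=\lceil28s\ln(d\ell)\rceil,\qquad L=\Lambda+\ell,\qquad \rho=64m\ell,\qquad \varepsilon_j=\rho^{-j}.$$
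Rounds outside audits are called *index rounds*. Let $n_i$ be the number of past index rounds in which $i$ was selected. Let $N_i$ be the largest power of two not exceeding $\max(1,n_i)$.

For $\kappa\in\{\Lambda,L\}$, form $\kappa$ groups of $\lfloor N_i/\kappa\rfloor$ samples from the first samples of $i$ seen in index rounds. Let $\mu_i(\kappa)$ be the median of the group means, projected onto $[0,1]$. If $N_i<\kappa$, set $\mu_i(\kappa)=0$. Define
$$w_i=72c\,(\Lambda/N_i)^{1/(1+s)},$$
and let $\hat\theta_i$ be the point of $[\mu_i(L)-\ell w_i,\ \mu_i(L)+\ell w_i]$ closest to $\mu_i(\Lambda)$. Then $\hat\theta_i\in[0,1]$.

**Definition 4.1 (ACUCB).** The algorithm has a parameter $k\in[0,\ln T]$, used in the audits. It starts with all items in $I$ and with $j=1$. It repeatedly computes
$$\hat x\in\arg\max_{x\in\mathcal X_I}(\hat\theta+4w)^\top x,\qquad U=(\hat\theta+4w)^\top\hat x .$$
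If $w^\top\hat x>\varepsilon_j$, it plays $\hat x$. Otherwise it sets
$$g(x)=U-\hat\theta^\top x,\qquad g_i=\min_{x\in\mathcal X_I:\,i\in x}g(x),\qquad J=\{i\in I:g_i>8\varepsilon_j\},$$
and runs audit number $j$, described in Section 5.

* If the audit accepts, the items with $g_i>\rho\varepsilon_j/2$ are removed from $I$, and $j$ increases by one.
* If it rejects, the algorithm plays a maximizer of $(\hat\theta+2\ell w)^\top x$ over $\mathcal X$ in every remaining round.

By the definition of $U$, for $x\in\mathcal X_I$ and $i\in I$,
$$g(x)\ge4w^\top x,\qquad g_i\ge4w_i,\qquad g(\hat x)=4w^\top\hat x.\tag1$$
The items of $\hat x$ survive the audit. If $i$ survives, so do all items of a decision attaining $g_i$. Hence each $g_i$ is well defined and $\hat x\ne0$. Since $w_i\ge T^{-1/2}$, audit $j$ occurs only if $\varepsilon_j\ge T^{-1/2}$. So there are at most $\ell$ audits.

### 4.2 Regret Analysis of ACUCB

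**Theorem 4.2 (Regret of ACUCB).** Under any of (M1)–(M3), for every $\mathcal X$ and every $k\in[0,\ln T]$,
$$R(T)\le C\left(\frac{\ln T}{\varphi_q(\max\{1,\Delta_{\min}/M\})}+\frac{m\ln d\,\ln T}{k+\ln d}\right)\sum_{i:\Delta_i>0}\psi(\Delta_i)+C\,dm\ln(d\ln T)\,\psi(\Delta_{\min}).$$
Over all $T$ rounds, ACUCB makes $O(2^kd\ln^2(dT))$ oracle calls and $O(dT+2^kd^2\ln^3(dT))$ other arithmetic operations.

**Corollary 4.3.** With $k=\frac14\ln T$, ACUCB makes $O(dT^{1/4}\ln^2(dT))$ oracle calls. Under (M1) or (M2),
$$R(T)=O\left(\frac{d\ln T}{q\ln(1+\Delta_{\min}/q)}+dm\ln(d\ln T)\Big(1+\frac1{\Delta_{\min}}\Big)\right).$$
Under (M3), $R(T)=O\big(d\,\psi(\Delta_{\min})\,(\ln T+m\ln(d\ln T))\big)$.

Indeed, the second fraction in Theorem 4.2 is then at most $4m\ln d$. Moreover, $(1+1/y)/\varphi_q(\max\{1,y\})\le3/\varphi_q(y)$ for all $y>0$. In the model of [1] we may take $q=\max(2,m)$, and the leading term becomes $O(d\ln T/\Delta_{\min})$.

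With $k=\ln\ln T$, the second fraction is $o(\ln T)$. The same leading term is then obtained with only $O(d\ln^3(dT))$ oracle calls.

If $T$ is unknown, restart the algorithm of Corollary 4.3 with horizons $3^{2^n}$, $n\ge0$. The horizon in use at time $T$ is at most $T^2$. Summing the bounds multiplies the leading term by at most $4$ and the additive term by $O(1+\ln\ln T)$. The number of calls becomes $O(d\sqrt T\ln^2(dT))$.

### 4.3 Theorem 4.2: Sketch of Proof

Take $\alpha=2$. We distinguish three events.

* On $\mathcal A$, a statement made at high confidence is false. This has probability $O(1/(mT))$.
* On $\mathcal B$, only a statement made at low confidence is false. The audits still protect the optimal decisions, so the regret is at most $\mathrm{poly}(d,\ell)/\Delta_{\min}$. The choice of $\Lambda$ makes $\mathbb P(\mathcal B)$ cancel this polynomial.
* On the remaining event $\mathcal C$, index rounds cost $O(dm\Lambda/\Delta_{\min})$. Only suboptimal items are audited, each at most twice. These audits give the leading term.

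Appendix B contains the full argument.

## 5 ACUCB in Polynomial Time

We now describe an audit. If $J$ is empty, it accepts immediately. Otherwise let $g_{\min}=\min_{i\in J}g_i$ and $\lambda=\ln(d+1)$, and set
$$D=\max\{1,g_{\min}/M\},\qquad h=1+\frac{\varphi_q(D)}6,\qquad K=2\Big\lceil\frac{\lambda+k/h}2\Big\rceil,\qquad G=\Big\lceil\frac{2L}{hK}\Big\rceil,$$
$$r=\frac K\lambda\ge1,\qquad \tau=10^{-4}r,\qquad \gamma=(4\cdot10^{12}c)^s\Big(1+\frac mr\Big),$$
$$a_i=\gamma\max\{1,(M/g_i)^s\},\qquad A=\sum_{i\in J}a_i.$$
The constants are chosen to keep the proof simple and are far from practical.

**Step 1: design.** We build a multiset $\mathcal D$ of decisions, starting from the empty one. Let $\nu_i$ be the current number of its members that contain $i$, and let
$$F(x)=\sum_{i\in x\cap J}\frac{a_i}{\nu_i+1}.$$
Let $\omega_0$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\omega_0A\le g_{\min}$. Make one pass for each $\omega=2\omega_0,4\omega_0,\dots$ with $\omega\le1$.

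In a pass, look for $x\in\mathcal X_I$ with $\omega F(x)>g(x)$. This takes one oracle call, since $\omega F-g$ is affine. If such an $x$ exists, add copies of it until $\omega F(x)\le g(x)/2$, and look again. Otherwise the pass ends.

**Step 2: calibration.** A *block* consists of playing each member of $\mathcal D$ once. For each item of $J_+=\{i\in J:\nu_i\ge1\}$, a block gives a mean of $\nu_i$ samples. Play $GK$ blocks and set, for $i\in J_+$,
$$\beta_i=\frac{a_i}{\nu_i+1}+\frac{g_i}m,\qquad z_i=(\text{median of the $GK$ block means of }i)+2\tau\beta_i.$$
The calibration is *correct* if $\tau\beta_i\le z_i-\theta_i\le3\tau\beta_i$ for all $i\in J_+$.

**Step 3: tests.** A test plays $K$ new blocks. For $i\in J_+$, let $Y_i^b$ be the minimum of $z_i$ and the mean of $i$ in block $b$. For $i\in J\setminus J_+$, let $Y_i^b=1$. The test passes if
$$\sum_{i\in x\cap J}\Big(\frac2K\sum_{b\in S}Y_i^b-\hat\theta_i\Big)\le\frac{g(x)}2\tag2$$
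for every $x\in\mathcal X_I$ and every set $S$ of $K/2$ of its blocks. For each $S$, this is one oracle call. The audit accepts as soon as $G$ tests have passed. It rejects as soon as $G+\Lambda$ tests have failed.

**Theorem 5.1.** Condition on the history before an audit with $J\ne\emptyset$.

1. Step 1 makes $O(d\ln(2+A/g_{\min}))$ oracle calls. At its end, $F(x)\le g(x)$ for all $x\in\mathcal X_I$, and $\sum_{x\in\mathcal D}g(x)\le18A$. Every $x\in\mathcal D$ satisfies $g_{\min}\le g(x)\le4m\max_{i\in J}g_i$.
2. The calibration is correct with probability at least $1-de^{-L}$.

Condition further on a correct calibration.

3. If some $x\in\mathcal X_I$ satisfies $\sum_{i\in x\cap J}(\theta_i-\hat\theta_i)\ge\frac34g(x)>0$, the audit accepts with probability at most $e^{-L}$.
4. If $|\hat\theta_i-\theta_i|\le w_i$ for all $i$, the audit rejects with probability at most $e^{-\Lambda}$, and the expected number of tests is at most $2G$.

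The proof is in Appendix C.

**Running time.** We can now verify the complexity stated in Theorem 4.2. The decision played in index rounds needs recomputing only when some $N_i$ doubles or an audit ends. This takes $O(d\ell)$ calls in total.

In an audit, the $g_i$ take at most $d$ calls. Step 1 takes $O(dL)$ calls, because $g_{\min}\ge T^{-1/2}$. There are at most $2G+\Lambda=O(L)$ tests, each taking at most $2^K\le4(d+1)2^k$ calls. With at most $\ell$ audits, the total is $O(2^kdL^2)$, where $L=O(\ln(dT))$.

Each call comes with $O(dL)$ operations, if the number of copies in Step 1 is found by bisection. Reading the feedback and updating the estimates takes $O(dT)$ operations.

## 6 Lower Bounds

An algorithm is *uniformly good* for a model if $R(T)=o(T^a)$ for every $a>0$ and every reward distribution in that model.

**Theorem 6.1.**

1. Let $q\ge2$ and $0<\Delta\le d/8$. There is an instance of (M1) with $\Delta_{\min}=\Delta$ on which every algorithm that is uniformly good for (M1) satisfies
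$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac d{200\,q\ln(1+\Delta/q)}.$$
2. Let $d\ge2m$ and $0<\Delta\le m/4$. There is an instance of (M3) with decisions of size $m$ and $\Delta_{\min}=\Delta$ on which every algorithm that is uniformly good for (M3) satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac d{12}\Big(\frac M{4\Delta}\Big)^s.$$

The proof is in Appendix D. Model (M2) contains (M1) with $q=2$, so the first bound also applies to (M2). The leading term of Corollary 4.3 is therefore optimal, up to an absolute constant, in (M1) and (M2). In (M3) it is optimal, up to a factor depending on $\alpha$, whenever $\Delta_{\min}\le M/4$.

## 7 Conclusion

Independence of order $\max(2,\lceil\Delta_{\min}\rceil)$ already gives regret of order $d\ln T/\Delta_{\min}$, and a linear maximization oracle suffices to attain it. Two questions remain open. (i) Can the factor $\ln d$ be removed from the additive term? (ii) Can the same guarantees be obtained with constants small enough for practical use?

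## Appendix A. Moments and Estimates

The assumptions on dependence between items enter the upper bound only through the next lemma.

**Lemma A.1.** Let $S=\sum_{t,i}u_{t,i}(Z_i(t)-\theta_i)$ be a finite sum with deterministic coefficients, and let $V=\sum_{t,i}|u_{t,i}|^\alpha$. For every integer $1\le p\le q/2$,
$$\mathbb E|S|^{\alpha p}\le(cpV)^p.$$

*Proof.* In (M1), the whole family $(Z_i(t))_{t,i}$ is $q$-wise independent. Since $2p\le q$, the moment $\mathbb ES^{2p}$ is the same as under mutual independence. Symmetrization and Khintchine's inequality then give $\mathbb ES^{2p}\le(2p-1)!!\,V^p\le(pV)^p$. In (M2), we have $p=1$ and variances add.

In (M3), the claim is the von Bahr–Esseen inequality for pairwise independent variables [18]. We include a proof. Normalize $V=1$ and call the summands $X_n$. If $y^\alpha\ge2$, the mean of $\sum_nX_n\mathbf 1\{|X_n|\le y\}$ has absolute value at most $y^{1-\alpha}\le y/2$. Chebyshev's inequality gives
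$$\mathbb P(|S|>y)\le\sum_n\mathbb P(|X_n|>y)+\frac4{y^2}\sum_n\mathbb E\big[X_n^2\mathbf 1\{|X_n|\le y\}\big].$$
Integrating against $\alpha y^{\alpha-1}dy$ yields $\mathbb E|S|^\alpha\le2+1+4\alpha/(2-\alpha)\le c$. ∎

**Lemma A.2.** Consider the following statements, each made for all items and all times:
$$\text{(H)}\quad|\mu_i(L)-\theta_i|\le\ell w_i,\qquad\qquad\text{(W)}\quad|\mu_i(\Lambda)-\theta_i|\le w_i.$$
They fail with probability at most $2d\ell e^{-L}$ and $2d\ell e^{-\Lambda}$ respectively. Under (H), $|\hat\theta_i-\theta_i|\le2\ell w_i$. Under both, $|\hat\theta_i-\theta_i|\le w_i$.

*Proof.* The decision and the type of each round are determined by the past. So the successive samples of $i$ in index rounds are i.i.d.

Fix a value $N$ of $N_i$, and put $y=72c(\kappa/N)^{1/(1+s)}$, noting that $1/(1+s)=1-1/\alpha$. If $N<\kappa$, then $|\mu_i(\kappa)-\theta_i|\le1\le y$. Otherwise each group has at least $N/(2\kappa)$ samples. By Lemma A.1, its mean deviates from $\theta_i$ by more than $y$ with probability at most $1/36$. The median does so with probability at most $2^\kappa36^{-\kappa/2}\le e^{-\kappa}$.

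There are at most $2d\ell$ pairs $(i,N)$, and $L/\Lambda\le\ell$. This gives the two probability bounds. Under (H), the interval defining $\hat\theta_i$ contains $\theta_i$, which gives the last two claims. ∎

The next lemma is the counting argument for CUCB, in the form of [19].

**Lemma A.3.** For $y>0$, item $i$ is selected with $w_i\ge y$ in $O(\Lambda y^{-1-s})$ index rounds. For $b\ge1$, the index rounds with $\Delta_{x(t)}\le b\,w^\top x(t)$ have total gap $O(b^{1+s}d\Lambda(m/\Delta_{\min})^s)$.

*Proof.* Since $N_i\ge(n_i+1)/2$, we have $w_i=O\big((\Lambda/(n_i+1))^{1/(1+s)}\big)$. This proves the first claim. It also shows that the sum of $w_i$ over those rounds is $O(\Lambda y^{-s})$.

Take $y=\Delta_{\min}/(2mb)$. If $0<\Delta_x\le b\,w^\top x$, the items with $w_i<y$ contribute at most $\Delta_x/2$ to $b\,w^\top x$. Hence $\Delta_x\le2b\sum_{i\in x}w_i\mathbf 1\{w_i\ge y\}$. Sum over rounds. ∎

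## Appendix B. Proof of Theorem 4.2

The running time was bounded in Section 5. For the regret, we let an audit that is interrupted at time $T$ run to its end, which can only increase its cost. Define three events.

* $\mathcal A$: (H) fails, or a calibration is incorrect, or an audit accepts although the hypothesis of Theorem 5.1(3) holds.
* $\mathcal B$: $\mathcal A$ does not occur, but (W) fails or an audit rejects.
* $\mathcal C$: neither $\mathcal A$ nor $\mathcal B$ occurs.

There are at most $\ell$ audits. Lemma A.2 and Theorem 5.1 therefore give
$$\mathbb P(\mathcal A)\le4d\ell e^{-L},\qquad\mathbb P(\mathcal B)\le3d\ell e^{-\Lambda}.$$

**Optimal decisions survive outside $\mathcal A$.** Suppose that at audit $j$ an optimal decision $x^\star\in\mathcal X_I$ contains an item with $g_i>\rho\varepsilon_j/2$. Then $g(x^\star)>32m\ell\varepsilon_j$. Since $\ell\ge2$,
$$\theta^\top x^\star\ge\theta^\top\hat x\ge U-(4+2\ell)w^\top\hat x\ge U-4\ell\varepsilon_j.$$
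Hence $(\theta-\hat\theta)^\top x^\star\ge g(x^\star)-4\ell\varepsilon_j$. By (1), each $i\in x^\star\setminus J$ has $w_i\le2\varepsilon_j$, and so $|\theta_i-\hat\theta_i|\le4\ell\varepsilon_j$. It follows that
$$\sum_{i\in x^\star\cap J}(\theta_i-\hat\theta_i)\ge g(x^\star)-8m\ell\varepsilon_j\ge\tfrac34g(x^\star).$$
This is the hypothesis of Theorem 5.1(3), so the audit does not accept. Thus, outside $\mathcal A$, the set $\mathcal X_I$ always contains every optimal decision.

**First term: the event $\mathcal A$.** Its contribution is at most $mT\cdot4d\ell e^{-L}\le4$.

**Second term: the event $\mathcal B$.** Put $Q=dL$, so that $\rho=O(Q)$. Stage $j$ consists of the rounds played with the current value $j$, up to the end of audit $j$.

During stage $j$, every $i\in I$ has $w_i=O(Q^2\varepsilon_j)$. For $j=1$ this follows from $w_i=O(\sqrt\Lambda)$. For $j\ge2$, item $i$ survived the previous audit, so (1) gives $w_i\le\rho\varepsilon_{j-1}/8$.

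Consequently $|(\hat\theta-\theta)^\top x|+4w^\top x=O(Q^3\varepsilon_j)$ on $\mathcal X_I$. Since $x^\star\in\mathcal X_I$, we obtain, throughout the stage,
$$|g(x)-\Delta_x|=O(Q^3\varepsilon_j)\qquad\text{for all }x\in\mathcal X_I.\tag3$$
By (1) and (3), the index rounds of stage $j$ have gap $O(Q^3\varepsilon_j)$.

Next, each $i\in I$ lies in a decision of $\mathcal X_I$ with gap $O(Q^4\varepsilon_j)$. For $j=1$, this holds because all gaps are at most $m$. For $j\ge2$, take the decision that attained $g_i$ at audit $j-1$, and apply (3) at that audit. Thus $g_i=O(Q^4\varepsilon_j)$ at audit $j$. By Theorem 5.1(1) and (3), every decision played in stage $j$ has gap $O(Q^5\varepsilon_j)$.

We now bound the length of the stage. Each index round selects an item with $w_i>\varepsilon_j/m$. By Lemma A.3, there are $O(d\Lambda(m/\varepsilon_j)^{1+s})$ such rounds. The audit has at most $3GK+\Lambda K=O(L^2)$ blocks. Each has length at most
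$$18A/g_{\min}=O\big(dm(m/\varepsilon_j)^s/\varepsilon_j\big).$$
So stage $j$ lasts $O(Q^{2+s}\varepsilon_j^{-1-s})$ rounds.

Its total gap is therefore $O(Q^{7+s}\varepsilon_j^{-s})$, and it is zero unless $\Delta_{\min}=O(Q^5\varepsilon_j)$. The geometric sum over stages is $O(Q^{7+6s}\Delta_{\min}^{-s})$.

After a rejection, (H) gives $\Delta_{x(t)}\le4\ell w^\top x(t)$. By Lemma A.3, these rounds add $O(Q^{2+s}\Delta_{\min}^{-s})$. Finally, $Q=O((d\ell)^2)$ and $e^{-\Lambda}\le(d\ell)^{-28s}$. The contribution of $\mathcal B$ is thus
$$O\big(Q^{14s}e^{-\Lambda}\Delta_{\min}^{-s}\big)=O(\Delta_{\min}^{-s}).$$

**Third term: index rounds on $\mathcal C$.** Here $\theta^\top x^\star\le U\le\theta^\top\hat x+5w^\top\hat x$. Apply Lemma A.3 with $b=5$. Since $m^s=mM^s$, the total gap is $O(dm\Lambda\,\psi(\Delta_{\min}))$.

**Fourth term: audits on $\mathcal C$.** Let $\mathcal C_j$ be the event that audit $j$ occurs and that two conditions hold at the start of each of the audits $1,\dots,j$: $|\hat\theta_i-\theta_i|\le w_i$ for all $i$, and $\mathcal X_I$ contains all optimal decisions. This event is determined when audit $j$ starts. On $\mathcal C$, every audit $j$ that occurs satisfies $\mathcal C_j$ and is correctly calibrated.

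On $\mathcal C_j$ we have $0\le U-\theta^\top x^\star\le5\varepsilon_j$. By (1), $|(\hat\theta-\theta)^\top x|\le g(x)/4$ on $\mathcal X_I$. Hence
$$\tfrac45\Delta_x\le g(x)\le\tfrac43(\Delta_x+5\varepsilon_j)\qquad\text{for all }x\in\mathcal X_I.\tag4$$
Let $i\in J$. By (4), every $x\in\mathcal X_I$ containing $i$ has $\Delta_x>\varepsilon_j$. This has two consequences.

* Item $i$ lies in no optimal decision, so $\Delta_i\ge\Delta_{\min}$. Also $g_i\ge\frac45\Delta_i$ by (4).
* If $\mathcal C_{j+1}$ occurs and $i$ is still in $I$, then $g_i>\frac45\varepsilon_j>\rho\varepsilon_{j+1}/2$ at audit $j+1$. That audit either removes $i$ or is the last one.

So each item belongs to $J$ in at most two of the audits for which $\mathcal C_j$ occurs, and only if $\Delta_i>0$. Moreover, on $\mathcal C_j$ with $J\ne\emptyset$,
$$a_i=O(\gamma\,\psi(\Delta_i)),\qquad h\ge\tfrac2{15}\varphi_q(\max\{1,\Delta_{\min}/M\}),$$
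where the second bound uses the concavity of $\varphi_q$.

By (4) and Theorem 5.1(1), a block has total gap $O(A)$. Given $\mathcal C_j$ and a correct calibration, Theorem 5.1(4) bounds the expected number of blocks by $3GK$. The expected cost of the audit is then $O\big(GK\gamma\sum_{i\in J}\psi(\Delta_i)\big)$. We have $GK\le2L/h+K$, $G\le1+2L/(\lambda+k)$ and $k\le\ell$, so
$$GK\gamma=O(GK+Gm\lambda)=O\Big(\frac\ell h+\frac{m\lambda\ell}{\lambda+k}+m\Lambda\Big).$$

**Complete regret bound.** Sum the last estimate over the audits, counting each item at most twice. Adding the first three terms and using $\Lambda=O(\ln(d\ln T))$ proves the theorem. ∎

## Appendix C. Proof of Theorem 5.1

**Part 1: the design.** Consider the pass with factor $\omega$. Let $\nu^0$ and $F^0$ be the values at its start. Then $\omega F^0\le2g$ on $\mathcal X_I$, by the choice of $\omega_0$ or because the previous pass has ended.

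Every added copy of $x$ meets $J$, so $g(x)\ge g_{\min}$. Just before it is added,
$$g(x)<2\omega\sum_{i\in x\cap J}\frac{a_i}{\nu_i+1}\le3\omega\sum_{i\in x\cap J}a_i\ln\frac{\nu_i+2}{\nu_i+1}.\tag5$$
Let $\Gamma$ be the sum of $g(x)$ over the copies added so far in this pass. Summing $\omega F^0(x)\le2g(x)$ over these copies gives
$$\omega\sum_{i\in J}a_i\frac{\nu_i-\nu_i^0}{\nu_i^0+1}\le2\Gamma.$$
By (5) and Jensen's inequality,
$$\Gamma\le3\omega\sum_{i\in J}a_i\ln\frac{\nu_i+1}{\nu_i^0+1}\le3\omega A\ln\Big(1+\frac{2\Gamma}{\omega A}\Big).$$
The inequality $y\le3\ln(1+2y)$ forces $y\le9$. Hence $\Gamma\le9\omega A$, and the pass terminates. The sum over passes is at most $18A$, and $F\le g$ holds at the end.

Applying $\omega F^0\le2g$ to a decision attaining $g_i$ gives $\omega a_i/(\nu_i^0+1)\le2g_i$. With (5), this yields $g(x)\le4m\max_{i\in J}g_i$ for each added $x$.

Each successful search halves $F(x)$, and so at least doubles some $\nu_i+1$. Also $\nu_i\le18A/g_{\min}$. There is one unsuccessful search per pass. This bounds the number of calls.

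**Moments in a block.** For $i\in J_+$, let $\xi_i$ be the block mean minus $\theta_i$, and put $v_i=\nu_i^{1-\alpha}$. From now on, $x$ ranges over the decisions of $\mathcal X_I$ that meet $J$, and $\sum'$ denotes a sum over $i\in x\cap J_+$.

Since $F\le g$ and $g_i\le g(x)$ for $i\in x$, we have $\sum'\beta_i\le2g(x)$. We also have $1/\nu_i\le2\beta_i/a_i$ and $a_i^{\alpha-1}g_i\ge\gamma^{\alpha-1}DM$. Therefore
$$v_i\le\frac{2\beta_i^{\alpha-1}g_i}{\gamma^{\alpha-1}DM}.$$
We bound $g_i$ in two ways, by $g_i\le m\beta_i$ and by $g_i\le M\beta_i^{2-\alpha}g(x)^{\alpha-1}$ for $i\in x$. With the definition of $\gamma$, these give
$$c\,v_i\le\frac{10^{-12}r^{\alpha-1}\beta_i^\alpha}D,\qquad c\sum\nolimits'v_i\le\frac{10^{-12}g(x)^\alpha}D.$$
Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For integers $1\le p\le q/2$, Lemma A.1 and $\tau^\alpha\ge10^{-8}r^\alpha$ imply
$$\left\|\,\Big|\frac{\xi_i}{\tau\beta_i}\Big|^\alpha\right\|_p\le\frac{10^{-4}p}{rD},\qquad\left\|\,\Big|\frac{\sum'\xi_i}{g(x)}\Big|^\alpha\right\|_p\le\frac{10^{-12}p}D.\tag6$$
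Define $\zeta_i=\tau\beta_i|\xi_i/(\tau\beta_i)|^\alpha$. Then $\zeta_i\ge(|\xi_i|-\tau\beta_i)_+$, so $\zeta_i$ bounds the effect of truncation. By (6) and Minkowski's inequality,
$$\Big\|\sum\nolimits'\zeta_i\Big\|_p\le\frac{2\cdot10^{-8}p\,g(x)}D.\tag7$$

For Parts 2 and 3, take $p=\min\{\lfloor q/2\rfloor,\lfloor D\rfloor\}$ and $\eta=(10^{-4}p/D)^p$. Since $D\ge p$,
$$-\ln\sqrt\eta\ge\frac p2\ln5000+\frac p2\ln\Big(1+\frac Dp\Big)\ge4+\frac{\varphi_q(D)}6.$$
For the last step, if $p=\lfloor q/2\rfloor$, use $q/3\le p\le q$. Otherwise use $p\ln2\ge D/3\ge\varphi_q(D)/3$. We conclude that
$$2\sqrt\eta\le e^{-2-h}.\tag8$$

**Part 2: calibration.** By (6) and Markov's inequality, $\mathbb P(|\xi_i|>\tau\beta_i)\le\eta$. The median of $GK$ independent block means thus deviates by more than $\tau\beta_i$ with probability at most $(2\sqrt\eta)^{GK}\le e^{-L}$. Take a union bound over $i$.

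**Part 3: wrong acceptance.** Fix $x$ as in the hypothesis. We have $Y_i-\theta_i\ge\xi_i-\zeta_i$ on $J_+$, and $Y_i-\theta_i\ge0$ on $J\setminus J_+$.

Call a block *low* if $\sum_{i\in x\cap J}(Y_i-\theta_i)\le-g(x)/4$. In a low block, either $|\sum'\xi_i|$ or $\sum'\zeta_i$ is at least $g(x)/8$. By (6) and (7), this has probability at most
$$(64\cdot10^{-12}p/D)^p+(16\cdot10^{-8}p/D)^p\le\eta.$$
If $K/2$ blocks of a test are not low, they form a set $S$ violating (2). So a test passes with probability at most $(2\sqrt\eta)^K$.

Given the calibration, the tests are independent. Acceptance requires $G$ passes among the first $2G+\Lambda$ tests. By (8), its probability is at most
$$2^{2G+\Lambda}e^{-2GK}e^{-hGK}\le2^\Lambda e^{-2L}\le e^{-L}.$$

**Part 4: wrong rejection.** For $i\in J_+$ put $W_i=\max\{Y_i-\theta_i,-\tau\beta_i\}$. Since the calibration is correct,
$$Y_i-\theta_i\le W_i\le\xi_i+\zeta_i,\qquad|W_i|\le\min\{|\xi_i|,3\tau\beta_i\}.$$
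Let $f_x=\sum'W_i/g(x)$ and $H=\max_x\sum_{b=1}^K(f_x^b)_+$, where $b$ indexes the blocks of one test. By (6) and (7) with $p=1$, we have $\mathbb E(f_x)_+\le2\cdot10^{-6}$.

Let $\sigma_b$ be independent uniform signs. We use two standard inequalities [20, Lemmas 26.2 and 26.9]. Symmetrization states that, for i.i.d. $X_b$ and a finite class of bounded functions $f$,
$$\mathbb E\max_f\sum_b\big(f(X_b)-\mathbb Ef(X_b)\big)\le2\,\mathbb E\max_f\sum_b\sigma_bf(X_b).$$
Contraction states that composing every $f$ with a fixed $1$-Lipschitz function does not increase the right side. We apply it to the positive part. Using $\sum'\beta_i\le2g(x)$ and writing $V_i=W_i/(3\tau\beta_i)$, we get
$$\mathbb EH\le2\cdot10^{-6}K+2\,\mathbb E\max_x\sum_b\sigma_bf_x^b\le2\cdot10^{-6}K+12\tau\,\mathbb E\max\Big\{0,\max_{i\in J_+}\sum_b\sigma_bV_i^b\Big\}.$$

Now $|V_i|\le1$, and $\mathbb EV_i^2\le\mathbb E|V_i|^\alpha\le1/r$ by (6). Since $\cosh y\le1+y^2$ on $[-1,1]$,
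$$\mathbb E\exp\Big(\sum_b\sigma_bV_i^b\Big)\le e^{K/r}=e^\lambda.$$
By Jensen's inequality, the expected maximum above is at most $\ln(1+de^\lambda)\le2\lambda$. Hence
$$\mathbb EH\le2\cdot10^{-6}K+24\tau\lambda\le K/400,$$
and $H\le K/25$ with probability at least $15/16$.

Since $F\le g$ and $a_i\ge\gamma$, a decision $x$ has at most $g(x)/\gamma$ items in $J\setminus J_+$. Each of them has $Y_i-\theta_i\le1$. By (1) and the hypothesis, $\sum_{i\in x}|\theta_i-\hat\theta_i|\le g(x)/4$. So when $H\le K/25$, the left side of (2) is at most
$$\Big(\frac2{25}+\frac1\gamma+\frac14\Big)g(x)\le\frac{g(x)}2$$
for all $x$ and $S$. Decisions that do not meet $J$ satisfy (2) trivially.

Each test therefore passes with probability at least $15/16$. The expected number of tests is at most $16G/15$. The probability of rejection is at most $2^{2G+\Lambda}16^{-G-\Lambda}\le e^{-\Lambda}$. ∎

## Appendix D. Proof of Theorem 6.1

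All the instances below consist of disjoint decisions, with rewards independent across decisions. Let $x$ be suboptimal, and let $T_x$ be the number of times it is played. Suppose that changing the law of its reward vector from $P$ to $P'$ stays within the model and makes $x$ uniquely optimal. The change-of-measure inequality of [21] states that
$$\mathbb E[T_x]\,\mathrm{KL}(P,P')\ge\mathrm{kl}\big(\mathbb E[T_x]/T,\ \mathbb E'[T_x]/T\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. For a uniformly good algorithm, the right side is at least $(1-o(1))\ln T$. So $x$ contributes at least $\Delta_x/\mathrm{KL}(P,P')$ to $\liminf R(T)/\ln T$.

**Part 1, $\Delta<1/2$.** Take $d$ singletons with Bernoulli rewards. One has mean $1/2$ and the others have mean $1/2-\Delta$. Let the mean of $P'$ decrease to $1/2$. Since $\mathrm{kl}(\frac12-\Delta,\frac12)\le4\Delta^2$, we obtain the lower bound $(d-1)/(4\Delta)\ge d/(200\varphi_q(\Delta))$.

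**Part 1, $\Delta\ge1/2$.** Put $n=\lfloor2\Delta\rfloor+1$, so that $2\Delta<n\le4\Delta\le d/2$. Take $\lfloor d/n\rfloor$ disjoint decisions of size $n$. The items of the first have constant reward $\Delta/n$, and all other rewards are zero. There are at least $d/(3n)\ge d/(12\Delta)$ suboptimal decisions.

We build $P'$ by the usual linear construction of $q$-wise independent bits [22]. Let $B=\sum_{i\le q}\binom ni$, and choose an integer $b$ with $B<2^b\le2B$. Greedily choose $u_1,\dots,u_n\in\mathbb F_2^b$ so that none is a sum of fewer than $q$ earlier ones. Any $q$ or fewer of these vectors are linearly independent.

For $\Omega$ uniform on $\mathbb F_2^b$, the rewards $\langle u_i,\Omega\rangle\in\{0,1\}$ are then $q$-wise independent fair bits. Their total mean is $n/2>\Delta$. They all vanish with probability at least $1/(2B)$, so $\mathrm{KL}(P,P')\le\ln(2B)$.

If $n\le q$, then $\ln B=n\ln2\le\varphi_q(n)$. Otherwise $\ln B\le q\ln(en/q)\le3\varphi_q(n)$. In both cases $\ln(2B)\le4\varphi_q(n)\le16\varphi_q(\Delta)$. Summing over the suboptimal decisions gives the lower bound $d/(192\varphi_q(\Delta))$.

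**Part 2.** Use the same deterministic instance with $n=m$, and put $\mu=2\Delta/m\le1/2$. Under $P'$, let the $m$ rewards be independent. Each equals $y=(2\mu)^{-s}$ with probability $\pi=\mu/y\le1/2$, and zero otherwise.

Each reward has mean $\mu$ and centered $\alpha$-th moment at most $\pi y^\alpha+\mu^\alpha\le2\pi y^\alpha=1$. Moreover,
$$\mathrm{KL}(P,P')=-m\ln(1-\pi)\le2m\pi=4\Delta(4\Delta/m)^s.$$
There are at least $d/(3m)$ suboptimal decisions. Summing their contributions and using $m^{s-1}=M^s$ gives the claim. ∎
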